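# Convergence of a Restarted Modified Symmetric Rank-one Method at a Rate Set by the Number of Distinct Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a symmetric rank-one (SR1) method with a modified secant equation and a new restart rule. Suppose that the iterates converge to a minimizer near which the Hessian is Lipschitz continuous, and that the Hessian at the minimizer is positive definite with $m$ distinct eigenvalues. We prove that the R-order is at least $(3/2)^{1/(m+1)}$, and at least $2^{1/(m+1)}$ if the denominator of the update is projected. The dimension does not enter, the method does not need to know $m$, and nothing is assumed about the matrices, denominators or steps that it generates. The proofs hold in Hilbert space when the spectrum consists of $m$ points. In infinite dimension, no deterministic first-order method can guarantee an order above $2^{1/m}$. We also show that the rate stated by Modarres, Hassan and Leong can fail under their restart rule.

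**Keywords:** Unconstrained minimization, Symmetric rank-one update, Modified secant equation, Restart, Order of convergence.

## 1. Introduction

The problem studied here is

$$\min_{x\in X} f(x), \tag{1}$$

where $X=\mathbb R^n$ or, more generally, $X$ is a real Hilbert space with inner product $u^Tv$. For iterates $x_k$ and a minimizer $x_*$, put

$$g_k=\nabla f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad e_k=\|x_k-x_*\|,\quad G=\nabla^2f(x_*).$$

A quasi-Newton method moves along $d_k=-B_k^{-1}g_k$ and updates $B_k$ so that $B_{k+1}s_k=y_k$. Wei et al. (2006) brought function values into this equation. Following them, Modarres et al. (2010) replaced $y_k$ by

$$\tilde y_k=y_k+\frac{|\psi_k|}{s_k^Ts_k}s_k,\qquad \psi_k=2\big(f(x_k)-f(x_{k+1})\big)+(g_k+g_{k+1})^Ts_k. \tag{2}$$

Their +MSR1 algorithm combines eq.(2) with the SR1 update and a restart in the manner of Leong and Hassan (2009). Their main theorem asserts that, if the $B_k$ are eventually positive definite, then for each $p\ge n+1$ and all large $k$,

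$$e_{k+p}\le\alpha\, e_k^{p/n}. \tag{3}$$

This gives the R-order $\max_p(p/n)^{1/p}\le\exp(0.37/n)$. Their proof treats every late iteration as an SR1 update, and Proposition 1 below shows that eq.(3) can be false when restarts recur.

Conn et al. (1991) analyzed the standard SR1 method under uniform linear independence of the steps. Khalfan et al. (1993) and Byrd et al. (1996) removed that hypothesis, but assumed bounded matrices and safe denominators. The rate in eq.(3) comes from the first of these two papers. Explicit superlinear rates are known for corrected and regularized SR1 methods (Ye et al., 2021; Wang et al., 2024).

Quasi-Newton methods with additional derivative information reach orders of the form $1+(1+o(1))\log n/n$. Griewank et al. (2006) use adjoint derivatives, and Kumada et al. (2027) use exact generalized eigenpairs of the Hessian. These orders, like the one from eq.(3), tend to one as $n$ grows. In Hilbert space, the classical superlinear theory requires $B_0-G$ to be compact (Griewank, 1987).

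In this paper the dimension is replaced by the number $m$ of distinct eigenvalues of $G$. With a new restart rule, and for a Hessian that is Lipschitz continuous near $x_*$ and positive definite at $x_*$, a run converging to $x_*$ satisfies

$$\log\frac1{e_{k+p}}\ \ge\ (1-o(1))\,\sigma^{\lfloor (p-m)/(m+1)\rfloor}\log\frac1{e_k}\qquad(k\to\infty),$$

uniformly in $p\ge m$. Here $\sigma=3/2$ for the update of Modarres et al., and $\sigma=2$ for a projected form of it. Boundedness and positive definiteness of $B_k$ are enforced by the algorithm, and we prove that these safeguards intervene only finitely often. The gain can be large. For example, the identity plus the Laplacian of a hypercube graph has only $m=1+\log_2n$ distinct eigenvalues.

The role of distinct eigenvalues is classical for Krylov methods, and we borrow from that theory. Restarted conjugate gradients with exact line searches converge $n$-step quadratically (Cohen, 1972). A truncated Newton method with difference quotients (Dembo and Steihaug, 1983) would spend $m+1$ gradients on a Newton step, the same count as in one of our cycles. Restarted Anderson mixing has been compared with Krylov methods by Wei et al. (2023). We know of no rate in terms of $m$ for an SR1 method on nonquadratic functions. The difficulty is that the steps may be almost dependent and the denominators almost zero.

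Section 2 states the algorithm. Section 3 contains the rate, a lower bound showing that in infinite dimension $m+1$ cannot be replaced by a number below $m$, and the counterexample to eq.(3).

## 2. Description of algorithm

Let $V_k$ be the span of the steps taken since the last restart. Let $P_k$ be the orthogonal projector onto $V_k$, and put $Q_k=I-P_k$ and $\hat s_k=Q_ks_k$. The algorithm has two variants:

- *plain:* $w_k=s_k$ and $\sigma=3/2$;
- *projected:* $w_k=\hat s_k$ and $\sigma=2$.

Fix $0<\delta_1<1/2$ and $\delta_1<\delta_2<1$. Also fix a sequence $\Gamma_0,\Gamma_1,\dots$ taking values in $\{1,2,4,\dots\}$, in which each of these values occurs infinitely often. One example is $1,1,2,1,2,4,\dots$.

### Restarted Modified SR1 Algorithm (RMSR1)

*Step 0.* Choose $x_0$ and set $k=t=0$.

*Step 1 (restart).* If $g_k=0$, stop. Otherwise set $\gamma=\Gamma_t$, $B_k=\gamma I$, $V_k=\{0\}$ and

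$$T=\min\Big\{\tfrac12\|g_k\|,\ \|g_k\|^\sigma\log\big(2+1/\|g_k\|\big)\Big\}. \tag{4}$$

*Step 2.* Compute $d_k=-B_k^{-1}g_k$.

*Step 3.* If $\alpha=1$ satisfies

$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha\, g_k^Td_k, \tag{5}$$

set $x_{k+1}=x_k+d_k$. Otherwise find $\alpha>0$ satisfying eq.(5) and $\nabla f(x_k+\alpha d_k)^Td_k\ge\delta_2g_k^Td_k$, set $x_{k+1}=x_k+\alpha d_k$, and go to Step 6.

*Step 4 (success).* If $\|g_{k+1}\|\le T$, increase $k$ by one and go to Step 1.

*Step 5 (update).* Let $r_k=\tilde y_k-B_ks_k$. If $r_k^Tw_k<0$ and

$$B_+=B_k+\frac{r_kr_k^T}{r_k^Tw_k} \tag{6}$$

satisfies $B_+\succeq\gamma^{-1}I$, set $B_{k+1}=B_+$ and $V_{k+1}=V_k+\operatorname{span}\{s_k\}$, increase $k$ by one and go to Step 2. Otherwise go to Step 6.

*Step 6 (failure).* Increase $t$ and $k$ by one and go to Step 1.

The iterations between two visits to Step 1 form a *cycle*. Throughout a cycle, $\gamma^{-1}I\preceq B_k\preceq\gamma I$.

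**Remark 1** The plain variant uses exactly the secant equation and the update of +MSR1. It differs from that algorithm in the restart rule, and in accepting a unit step on sufficient decrease alone. It needs no projections and no test on the relative size of the denominator.

**Remark 2** On a quadratic, $r_k$ is orthogonal to $V_k$, so the two updates coincide. The idea of projecting away earlier steps comes from Gay and Schnabel (1978). The target $T$ plays the part of a forcing term in an inexact Newton method (Dembo et al., 1982). Starting from a matrix that dominates the Hessian is a device used by Ye et al. (2021), and the sequence $\Gamma_t$ lets the algorithm search for such a matrix.

## 3. Convergence Rate of RMSR1 Algorithm

We work under the following assumptions.

- (i) The function $f$ is continuously differentiable and bounded below.
- (ii) It has a local minimizer $x_*$ near which $\nabla^2f$ exists and is Lipschitz continuous. The Hessian $G$ is positive definite and its spectrum consists of $m$ points.
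- (iii) The algorithm generates an infinite sequence converging to $x_*$.

In $\mathbb R^n$, the condition on the spectrum only defines $m\le n$. Theorem 1 gives a sufficient condition for (iii).

Near $x_*$ we have $f(x_k)-f(x_*)\asymp e_k^2$, and $f$ decreases at every iteration. Also $|\psi_k|=O(\|s_k\|^3)$, by the error bound for the trapezoidal rule. Hence, for large $k$,

$$\|g_k\|\asymp e_k,\qquad e_l\le Ce_k\ \ (l\ge k),\qquad \|\tilde y_k-y_k\|+\|\tilde y_k-Gs_k\|\le Ce_k^2. \tag{7}$$

In Lemmas 1–3 we fix $\gamma$ and consider *late* cycles with this $\gamma$, meaning cycles that begin beyond a sufficiently large index. The positive constants $c,C$ may change from line to line, but do not depend on the cycle. We number the iterations of the cycle from $0$ and put

$$E_i=B_i-G,\qquad \varepsilon=e_0^\sigma,\qquad \Lambda=\log(1/e_0),\qquad \vartheta_i=(\varepsilon/e_i)^\kappa,$$

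where $\kappa=2$ in the plain variant and $\kappa=1$ in the projected one. In both cases $\vartheta_0=e_0$.

In a late cycle, $\Lambda$ is as large as we wish and $T\asymp\varepsilon\Lambda$. If $i=0$, or if $\|g_i\|>T$, it follows that

$$e_i\ge c\varepsilon\Lambda,\qquad \vartheta_i\le C/\Lambda,\qquad e_i^2\le C\vartheta_ie_i\le C\varepsilon. \tag{8}$$

The first lemma is a counterpart of Lemma 1 of Conn et al. (1991). It controls $E_i$ on the whole span of the earlier steps, however nearly dependent they are.

**Lemma 1** Suppose that a late cycle reaches iteration $i\le m$. Then

$$\dim V_i=i,\qquad \|E_iP_i\|\le C\vartheta_i. \tag{9}$$

If this iteration arrives at Step 5, then

$$r_i=-E_i\hat s_i+h_i,\qquad \|h_i\|+\|P_ir_i\|\le C\vartheta_ie_i, \tag{10}$$

$$e_{i+1}\le C\|r_i\|,\qquad \|r_i\|\le C\|\hat s_i\|. \tag{11}$$

Suppose in addition that $|r_i^Tw_i|\ge c_1\|r_i\|^2$ for a fixed $c_1>0$, and let $P_{i+1}$ project onto $V_i+\operatorname{span}\{s_i\}$. Then, whether or not $B_+$ is accepted,

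$$\|(B_+-G)P_{i+1}\|\le C\vartheta_{i+1}. \tag{12}$$

**Proof 1** Eq.(9) is trivial for $i=0$. Assume it for $i$, and suppose that Step 5 is reached. Then the step was a unit step, and eq.(8) holds at both $i$ and $i+1$.

Put $n_i=\tilde y_i-Gs_i$, so that $r_i=n_i-E_is_i$. Eq.(10) holds with $h_i=n_i-E_iP_is_i$, by eqs.(7)–(9) and the identity $\|P_iE_i\|=\|E_iP_i\|$.

Since $B_is_i=-g_i$, we have

$$r_i=g_{i+1}+(\tilde y_i-y_i)=g_{i+1}+O(\varepsilon).$$

As $e_{i+1}\ge c\varepsilon\Lambda$, this gives $\|r_i\|\asymp e_{i+1}$. Eq.(10) gives $\|r_i\|\le C\|\hat s_i\|+C\varepsilon$, and the last term can be absorbed on the left. This proves eq.(11). In particular $\hat s_i\neq0$.

Now let $E_+=B_+-G$ and assume the bound on the denominator. Using $e_{i+1}\le Ce_i$, we get

$$\|E_+P_i\|\le\|E_iP_i\|+\frac{\|P_ir_i\|}{c_1\|r_i\|}\le C\vartheta_i\frac{e_i}{e_{i+1}}.$$

In the projected variant, $E_+\hat s_i=E_i\hat s_i+r_i=h_i$. In the plain variant, $E_+s_i=n_i$, so $E_+\hat s_i=n_i-E_+P_is_i$. The norms of these two vectors are at most $C\vartheta_ie_i$ and $C\vartheta_ie_i^2/e_{i+1}$, respectively. Since $\|\hat s_i\|\ge ce_{i+1}$, both variants satisfy

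$$\frac{\|E_+\hat s_i\|}{\|\hat s_i\|}\le C\vartheta_i\Big(\frac{e_i}{e_{i+1}}\Big)^\kappa=C\vartheta_{i+1}.$$

Together with the bound on $E_+P_i$, this proves eq.(12).

Finally, an accepted update satisfies $\|r_i\|^2/|r_i^Tw_i|=\|B_i-B_+\|\le\gamma$. So eq.(12) applies with $c_1=1/\gamma$ and gives eq.(9) for $i+1$. The induction has at most $m+1$ stages, so the constants remain bounded. $\square$

We next show that $V_j$ approximates a Krylov space of $G$ well enough to bound the length of a cycle.

**Lemma 2** Suppose that a late cycle reaches iteration $j\le m$ and accepts the unit step there. For every polynomial $\pi$ of degree at most $j$ with $\pi(0)=1$,

$$e_{j+1}\le C\|\pi(G)\|\,e_0+C_\pi\,\varepsilon. \tag{13}$$

Consequently, every late cycle has at most $m+1$ iterations.

**Proof 2** Put $z=x_0-x_*$ and $D_i=\|Q_iz\|$. Since $x_i-x_0\in V_i$, we also have $D_i=\|Q_i(x_i-x_*)\|$. For $i\le j$,

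$$x_{i+1}-x_*=B_i^{-1}E_i(x_i-x_*)+O(e_i^2).$$

Eqs.(8) and (9) therefore give

$$e_{i+1}\le C(D_i+\varepsilon). \tag{14}$$

For $i<j$ we have $e_{i+1}\ge c\varepsilon\Lambda$, so $\varepsilon\le CD_i$. For the same $i$, eq.(11) gives $D_i\le e_{i+1}+\|\hat s_i\|\le C\|\hat s_i\|$.

*The spaces $V_i$.* Let $K_i=\operatorname{span}\{g_0,\dots,g_{i-1}\}$. The range of $B_l-\gamma I$ lies in the span of $r_0,\dots,r_{l-1}$. Moreover,

$$\gamma s_l=-g_l-(B_l-\gamma I)s_l,\qquad r_l\in g_{l+1}+\operatorname{span}\{s_l\}.$$

By induction, $s_l\in K_{l+1}$ and $r_l\in K_{l+2}$. Thus $V_i\subset K_i$, and eq.(9) forces $V_i=K_i$ for $i\le j$.

By eq.(10), $G\hat s_l=B_l\hat s_l+r_l-h_l$, and $B_l\hat s_l+r_l\in K_{l+2}$. Hence

$$\|Q_iG\hat s_l\|\le\|h_l\|\le C\varepsilon\qquad(l+2\le i\le j).$$

The vectors $u_l=\hat s_l/\|\hat s_l\|$, $l<i$, form an orthonormal basis of $V_i$. Since $D_l\le C\|\hat s_l\|$, the last estimate gives $D_l\|Q_iGu_l\|\le C\varepsilon$ for $l+2\le i\le j$.

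*Graded vectors.* Call $v$ *graded* if $\|Q_iv\|\le CD_i$ for $0\le i<j$. For such a vector, $|u_l^Tv|\le\|Q_lv\|\le CD_l$ when $l<j$. Expanding $P_{i-1}v$ in the basis above, we obtain

$$Q_iGv=Q_iGQ_{i-1}v+O(\varepsilon)\qquad(1\le i\le j). \tag{15}$$

The vector $z$ is graded. Also $Q_iGz=O(\varepsilon)$ for $1\le i\le j$, because $Gz=g_0+O(e_0^2)$ and $g_0\in V_1$.

Put $\beta_i=\|Q_iGu_{i-1}\|$. Apply eq.(15) to $z$, using $Q_{i-1}z=Q_iz+(u_{i-1}^Tz)u_{i-1}$. This gives $\beta_i|u_{i-1}^Tz|\le C(D_i+\varepsilon)$. Since $D_{i-1}\le D_i+|u_{i-1}^Tz|$ and $\beta_i\le\|G\|$,

$$\beta_iD_{i-1}\le C(D_i+\varepsilon).$$

For any graded $v$ and $1\le i<j$, eq.(15) now yields

$$\|Q_iGv\|\le\|G\|\,\|Q_iv\|+\beta_i\|Q_{i-1}v\|+C\varepsilon\le CD_i.$$

The same bound is obvious for $i=0$. Thus $Gv$ is graded, with a larger constant. It follows that $z,Gz,\dots,G^mz$ are all graded.

*Conclusion.* For $2\le b\le j$, eq.(15) gives

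$$\|Q_iG^bz\|\le C\|Q_{i-1}G^{b-1}z\|+C\varepsilon.$$

Iterate this from $i=j$ down to $Q_{j-b+1}Gz=O(\varepsilon)$. We find that $\|Q_jG^bz\|\le C\varepsilon$ for $1\le b\le j$. Since $z-\pi(G)z$ is a linear combination of $Gz,\dots,G^jz$,

$$D_j\le\|\pi(G)z\|+C_\pi\varepsilon.$$

Eq.(13) now follows from eq.(14).

Suppose finally that iteration $m$ is reached. If the unit step is rejected, the cycle ends. Otherwise take $\pi(\lambda)=\prod_{l=1}^m(1-\lambda/\lambda_l)$, where the $\lambda_l$ are the distinct eigenvalues of $G$. Then $\pi(G)=0$, so $\|g_{m+1}\|\le C\varepsilon\le T$, and the cycle ends in Step 4. $\square$

The last lemma shows that a sufficiently large $\gamma$ rules out failures.

**Lemma 3** If $\gamma>\max\{\|G\|,\|G^{-1}\|\}$, no late cycle with this $\gamma$ ends in Step 6.

**Proof 3** Put $c_0=\gamma-\|G\|>0$, so that $E_0\succeq c_0I$. We begin with an algebraic fact. Let $P$ project onto a space $V$ of finite dimension $i$. Let $E=E_0-R$, where $R$ is symmetric of rank at most $i$. If $\theta=\|EP\|$ is small enough, then

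$$x^TEx\ge c_0\|(I-P)x\|^2-C\theta\|x\|^2\qquad(x\in X). \tag{16}$$

Indeed, $RP=E_0P+O(\theta)$, so $PRP$ is invertible on $V$ with bounded inverse. Hence $R$ maps $V$ onto the range of $R$, and $R=RP(PRP)^{-1}PR$. It follows that $E=S+O(\theta)$, where

$$S=E_0-E_0P(PE_0P)^{-1}PE_0.$$

Eq.(16) follows because $x^TSx=\min_{v\in V}(x+v)^TE_0(x+v)\ge c_0\|(I-P)x\|^2$.

By Lemma 2, only iterations $i\le m$ occur. By eqs.(8) and (9), eq.(16) applies to $E_i$ with $\theta\le C/\Lambda$. Thus $G\preceq B_i+(C/\Lambda)I$, and Taylor's formula gives

$$f(x_i+d_i)-f(x_i)\le\tfrac12g_i^Td_i+C(\Lambda^{-1}+e_0)\|d_i\|^2.$$

Since $\|d_i\|^2\le-\gamma g_i^Td_i$ and $\delta_1<1/2$, the unit step is accepted.

Suppose that Step 5 is reached. Eqs.(8) and (11) give $\|\hat s_i\|\ge c\varepsilon\Lambda$. By eqs.(10) and (16),

$$-r_i^T\hat s_i\ge(c_0-C/\Lambda)\|\hat s_i\|^2-C\varepsilon\|\hat s_i\|\ge\tfrac34c_0\|\hat s_i\|^2.$$

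In the plain variant we also have

$$|r_i^T(s_i-\hat s_i)|\le\|P_ir_i\|\,\|s_i\|\le C\vartheta_ie_i^2=C\varepsilon^2\le\tfrac14c_0\|\hat s_i\|^2.$$

So in both variants $-r_i^Tw_i\ge\frac12c_0\|\hat s_i\|^2\ge c\|r_i\|^2>0$.

Eq.(12) is therefore available, and eq.(16) applies to $B_+-G$ with the projector $P_{i+1}$. It gives $B_+\succeq G-(C/\Lambda)I\succeq\gamma^{-1}I$, so the update is accepted. $\square$

We can now state the main result. Iterations again carry their original indices.

**Theorem 1** Let Assumptions (i)–(iii) hold for either variant of the RMSR1 Algorithm.

(a) Only finitely many failures occur. In particular, every late iteration takes a unit step and uses one function value and one gradient. The restart indices $k_0<k_1<\cdots$ form an infinite sequence, and for large $\nu$,

$$k_{\nu+1}-k_\nu\le m+1,\qquad e_{k_{\nu+1}}\le C\,e_{k_\nu}^{\sigma}\log(1/e_{k_\nu}). \tag{17}$$

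(b) For each $\eta\in(0,1)$ there is $K$ such that, for all $k\ge K$ and all $p\ge m$,

$$e_{k+p}\le e_k^{\,(1-\eta)\sigma^{\lfloor(p-m)/(m+1)\rfloor}}. \tag{18}$$

(c) There is $c>0$ such that $e_k\le\exp\big(-c\,\sigma^{k/(m+1)}\big)$ for all large $k$.

Moreover, if $f$ satisfies (ii), is strongly convex and has a Lipschitz gradient, then from every $x_0$ the algorithm either stops at $x_*$ or satisfies (iii).

**Proof 4** Every cycle ends, because $g_k\to0$ and $T>0$. Fix a power of two $\gamma_*>\max\{\|G\|,\|G^{-1}\|\}$. Suppose that there are infinitely many failures. Then $t$ takes every value, and for each $t$ some cycle with $\gamma=\Gamma_t$ ends in Step 6. Infinitely many of these cycles have $\gamma=\gamma_*$, contrary to Lemma 3.

Thus $\gamma$ is eventually constant and all late cycles end in Step 4. Lemma 2 and eqs.(4) and (7) give eq.(17).

For (b), put $\ell_\nu=\log(1/\|g_{k_\nu}\|)$. For large $\nu$, eq.(4) gives

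$$\ell_{\nu+1}\ge\sigma\ell_\nu-\log(1+\ell_\nu).$$

So $\ell_\nu$ grows at least geometrically, and $\sum_\nu\log(1+\ell_\nu)/\ell_\nu$ converges. Consequently, for large $\nu$ and all $i\ge0$,

$$\ell_{\nu+i}\ge(1-\eta/2)\sigma^i\ell_\nu.$$

Given a large $k$, let $k_\nu$ be the first restart index with $k_\nu\ge k$. Then $k_\nu\le k+m$, so $k_{\nu+i}\le k+p$ for $i=\lfloor(p-m)/(m+1)\rfloor$. By eq.(7),

$$\log\frac1{e_{k+p}}\ge\ell_{\nu+i}-C\ge(1-\eta/2)\sigma^i\Big(\log\frac1{e_k}-C\Big)-C.$$

This proves eq.(18), uniformly in $p$. Fixing $k$ and letting $p$ vary proves (c).

For the last assertion, consider an infinite run. If there are finitely many failures, then $\gamma$ is eventually constant and each late iteration lowers $f$ by at least $\delta_1\|g_k\|^2/\gamma$. Otherwise, fix a power of two $\gamma$ that exceeds the Lipschitz constant of $\nabla f$. Infinitely many cycles use this $\gamma$. In each of them the first step $-g_k/\gamma$ satisfies eq.(5) and gives the same decrease.

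In both cases $\liminf\|g_k\|=0$. Strong convexity and the monotonicity of $f(x_k)$ then imply $x_k\to x_*$. $\square$

**Corollary 1** Under Assumptions (i)–(iii), the R-order is at least $\sigma^{1/(m+1)}$, and

$$\lim_{k\to\infty}\frac{e_{k+2m+1}}{e_k}=0,\qquad \lim_{k\to\infty}\frac{e_{k+3m+2}}{e_k^2}=0.$$

If $X=\mathbb R^n$ and $2(m+1)\le n$, then eq.(3) holds with $\alpha=1$ for every $p\ge n+1$.

**Proof 5** The order comes from Theorem 1(c). The limits follow from eq.(18), since $\sigma>1$ and $\sigma^2>2$. For the last claim, put $N=\lfloor2p/n\rfloor\ge2$. Then $\lfloor(p-m)/(m+1)\rfloor\ge N-1$, and

$$\sigma^{N-1}\ge(N+1)/2>p/n.$$

Choose $\eta$ small in eq.(18). $\square$

**Remark 3** For every $n\ge2$, the order of the projected variant exceeds the order implied by eq.(3), even when $m=n$. It exceeds the orders $1+(1+o(1))\log n/n$ quoted in Section 1 when $m$ is small compared with $n/\log n$, but it is below them when $m$ is comparable to a large $n$. Also, eq.(18) gives no gain for $p\le2m$ from an arbitrary index $k$. Thus, when $m$ is close to $n$, we do not recover eq.(3) for small $p$.

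We next show that a guarantee in terms of $m$ alone can be improved by at most one evaluation per cycle. The proof uses the resisting oracle of Nemirovski and Yudin (1983), in the zero-chain form of Carmon et al. (2021). Chains with doubly exponential decay appear in Arjevani et al. (2019). Our chain is arranged to keep the spectrum at the minimizer finite.

**Theorem 2** Let $m\ge1$. Consider a deterministic method on $X=\ell^2$ that chooses each evaluation point $x_k$ from the values and gradients at $x_0,\dots,x_{k-1}$. There is a function $f$ with Lipschitz Hessian and $I\preceq\nabla^2f\preceq7I$, such that the spectrum of $G$ consists of $m$ points and

$$\|x_k-x_*\|\ge\exp\big(-C\,2^{k/m}\big)\qquad(k\ge0).$$

The constant $C$ depends only on $m$.

**Proof 6** Let $J$ be the $m\times m$ tridiagonal matrix with diagonal entries $4$ and adjacent entries $-1$. It has $m$ distinct eigenvalues, all in $(2,6)$. The vector $a=J^{-1}(1,0,\dots,0)^T$ has entries in $(0,1/2]$.

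Choose smooth functions $\phi,\chi$ on $\mathbb R$, bounded together with their first three derivatives, such that $\phi(t)=t$ for $|t|\le1$, $\chi(0)=0$, and $\chi=1$ near $1$. For a small $c\in(0,1)$, put

$$b_0=1,\qquad t_j=a_mb_j,\qquad b_{j+1}=ct_j^2.$$

Split $\xi\in\ell^2$ into consecutive blocks $\xi^0,\xi^1,\dots$ of length $m$, and define

$$F(\xi)=\frac12\sum_{j\ge0}(\xi^j)^TJ\xi^j-\xi^0_1-c\sum_{j\ge0}t_j^3\,\phi\big(\xi^{j+1}_1/t_j\big)\,\chi\big(\xi^j_m/t_j\big).$$

The $t_j$ are summable and at most $1/2$. Each term of the last sum involves two consecutive coordinates, and its second and third derivatives are bounded uniformly in $j$. Hence $\nabla^2F$ is Lipschitz continuous, and $I\preceq\nabla^2F\preceq7I$ when $c$ is a small absolute constant.

Let $\xi_*$ have blocks $b_ja$. At this point the arguments of $\chi$ equal $1$, and those of $\phi$ lie in $(0,1)$. Therefore

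$$\nabla F(\xi_*)=0,\qquad \nabla^2F(\xi_*)=J\oplus J\oplus\cdots.$$

Since $\phi(0)=\chi(0)=0$, the function $F$ has the following chain property: if the coordinates of $\xi$ beyond the $k$th vanish, then those of $\nabla F(\xi)$ beyond the $(k+1)$st vanish.

Let $\lambda$ be an eigenvalue of $J$. For an orthonormal sequence $u_1,u_2,\dots$, put $Ux=(u_i^Tx)_{i\ge1}$ and

$$f(x)=F(Ux)+\tfrac\lambda2\big(\|x\|^2-\|Ux\|^2\big).$$

This function has the required Hessian bounds and spectrum, and $Ux_*=\xi_*$.

Construct the sequence inductively. Once $x_k$ is known, choose $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to $x_0,\dots,x_k$. All later $u_i$ will also be orthogonal to $x_k$. By the chain property, $f(x_k)$ and $\nabla f(x_k)$ are then determined by $x_k$ and $u_1,\dots,u_{k+1}$. These data determine $x_{k+1}$, so the construction is consistent.

Since $u_{k+1}^Tx_k=0$,

$$\|x_k-x_*\|\ge|u_{k+1}^Tx_*|\ge b_{\lfloor k/m\rfloor}\min_ia_i.$$

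The recursion gives $b_j\ge(ca_m^2)^{2^j}$, which completes the proof. $\square$

Finally, we show that the restart rule of +MSR1 had to be changed. That algorithm starts from $H_0=B_0^{-1}=I$. It uses a Wolfe search with $\delta_1=10^{-4}$ and $\delta_2=0.9$, trying the unit step first. With $v_k=s_k-H_k\tilde y_k$, it sets $H_{k+1}=H_k+v_kv_k^T/(v_k^T\tilde y_k)$ unless

$$s_k^Ty_k-y_k^TH_ky_k<0,\quad\text{or}\quad|v_k^T\tilde y_k|<r\|v_k\|\|\tilde y_k\|,\quad\text{or}\quad\|H_k\|_\infty>L. \tag{19}$$

In those cases the update is replaced by $H_{k+1}=\tilde\lambda_kI$, where

$$\tilde\lambda_k=\frac{s_k^Ts_k}{\tilde y_k^Ts_k}-\bigg(\frac{(s_k^Ts_k)^2}{(\tilde y_k^Ts_k)^2}-\frac{s_k^Ts_k}{\tilde y_k^T\tilde y_k}\bigg)^{1/2}.$$

**Proposition 1** Let $r\le0.1$ and $L\ge2$, and run +MSR1 with zero stopping tolerance. There are a strongly convex quadratic on $\mathbb R^2$ and a starting point for which $I\preceq H_k\preceq2I$, the last two tests in eq.(19) never trigger, and $e_{k+2}=\rho e_k>0$ for all $k$, with a constant $\rho\in(0,1)$. Thus eq.(3) fails for every $p\ge3$.

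**Proof 7** Take $f(x)=\frac12x^TGx$ with $G=\operatorname{diag}(1-a,1+b)$, where $a=0.1$ and $b\in[0.04,0.06]$. Start from the point with $g_0=(1,1)^T$. Here $\tilde y_k=y_k$. Put

$$\Delta=a(1-a)-b(1+b)\in[0.0264,\,0.0484].$$

The first unit step gives $g_1=(a,-b)^T$, $v_0=-g_1$ and $v_0^Ty_0=\Delta>0.1\|v_0\|\|y_0\|$. So the update is made, and

$$H_1=I+g_1g_1^T/\Delta,\qquad \|H_1\|_\infty<2.$$

The second unit step is $-\mu g_1$, with $\mu=(a-b)/\Delta\in(1,1.52)$. It gives

$$g_2=\rho(-1,1)^T,\qquad \rho=ab(a+b)/\Delta\in(0.01,0.04).$$

A step $-\tau g$ satisfies both Wolfe conditions when $0.1\le\tau\,g^TGg/g^Tg\le1.9998$. Both unit steps are therefore accepted.

Next,

$$v_1=\rho\big[(1,-1)^T+(a+b)g_1/\Delta\big],\qquad -y_1=\mu Gg_1.$$

Both vectors lie in the sector between $(1,0)^T$ and $(1,-1)^T$, so $v_1^Ty_1\le-\|v_1\|\|y_1\|/\sqrt2$. Thus the first test in eq.(19) triggers, and the other two do not.

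With $M_i=g_1^TG^ig_1$, the restart factor is

$$\tilde\lambda_1=M_0/M_1-\big(M_0^2/M_1^2-M_0/M_2\big)^{1/2}.$$

Its value is $1.0307\ldots$ at $b=0.04$ and $0.9819\ldots$ at $b=0.06$. By continuity, we may choose $b$ with $\tilde\lambda_1=1$.

Then $H_2=H_0$, and $g_2$ is obtained from $g_0$ by a coordinate reflection and multiplication by $\rho$. The iteration is invariant under these operations, so the two steps repeat forever. $\square$

## 4. Conclusion

The rate in eq.(3) can fail for the modified SR1 method with its original restart rule. With the rule given here, a run converging to a minimizer with locally Lipschitz, positive definite Hessian has R-order at least $(3/2)^{1/(m+1)}$, where $m$ is the number of distinct eigenvalues of that Hessian. Projecting the denominator raises the bound to $2^{1/(m+1)}$. No hypothesis on the generated matrices or steps is needed. In infinite dimension, the best order per evaluation that a deterministic first-order method can guarantee lies between $2^{1/(m+1)}$ and $2^{1/m}$. We have not determined its exact value.
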